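\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Tg}{\mathbf{T}_\gamma}
\newcommand{\tg}{\tilde g}
\newcommand{\tih}{\tilde h}
\DeclareMathOperator{\Gap}{Gap}

\title{A short convergence proof for apprenticeship learning\\ with prior beliefs using reciprocal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Junca and Leiva cast apprenticeship learning with a prior on the cost as a regularized min-max problem over a box and a simplex, and bound the expected duality gap of stochastic mirror descent (SMD) on it. Standard proofs of such bounds have two stages: a regret inequality for the sampled gradients, and a separate uniform estimate of the sampling error. On the simplex, where the difficulty lies, we replace both stages by one calculation. Up to a deterministic factor, the exponentiated regret against a coordinate, divided by the weight of that coordinate, is a supermartingale. This proves the convergence theorem for the published algorithm, with the same step sizes and the same explicit iteration thresholds. The original paper also defines a second gradient estimator, which samples the regularizer. We show that the stated rate can fail for this estimator, and recover the rate by starting at the prior with a corrected step size.
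\end{abstract}

\section{Introduction}

An agent acting in a Markov decision process (MDP) often has demonstrations from an expert but no reliable cost function. Apprenticeship learning \citep{Abbeel2004} asks for a policy that competes with the expert over a whole class of costs. \citet{Syed2008} wrote this task as a linear program, and \citet{Kamoutsi2021} solved a saddle-point form of it from samples. \citet{Junca2025} used inverse optimization to add a prior belief about the cost. Their main convergence result, Theorem~2 of that paper, says that the stochastic mirror descent method SMD-RLfD has expected duality gap at most $\epsilon$ once the number of iterations satisfies
\begin{equation}\label{eq:rate}
T\ \ge\ \max\left\{\mathcal O\!\left(\frac{\alpha^2|\St|^3|\Ac|^2}{\epsilon^2}\right),\ \mathcal O\!\left(\frac{|\St||\Ac|\log(|\St||\Ac|)}{\epsilon^2}\right)\right\}.
\end{equation}
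Here $\St$ and $\Ac$ are the state and action spaces, $\alpha$ is the weight of the prior, and the constants depend on the discount factor.

The obstacle in proving such a bound is that the gap compares the output with a best response, and this best response depends on all the samples. Unbiasedness alone therefore does not remove the noise. One remedy, due to \citet{Nemirovski2009}, runs an auxiliary mirror descent on the noise. \citet{Jin2020} combine it with regret inequalities in local norms. \citet{Junca2025} follow them, with two auxiliary sequences and four applications of the regret inequalities. A more direct remedy is to prove a pathwise regret inequality and then a concentration inequality for the noise, as in \citet{Clarkson2012} and, for MDPs, \citet{Cheng2020}. Even in expectation, this route needs two estimates on the simplex: a second-order regret bound for multiplicative weights, and an exponential-moment bound for the largest coordinate of the accumulated noise.

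Our argument draws on several earlier ideas. \citet{Grigoriadis1995} analyze a randomized method for matrix games through the expectation of an exponential potential. \citet{Liu2023} place the Bregman divergence to a fixed optimum inside an exponential moment, starting from the pathwise mirror descent inequality. The reciprocal weight used below is likewise the exponential of a divergence. Drift estimates for reciprocal probabilities and exponentiated logits also appear in the study of policy gradient for bandits \citep{Denisov2020,Lattimore2026}.

\textbf{Contribution.} We bound the expected maximum of the true regret on the simplex by taking one conditional expectation of the update rule (Lemma~\ref{lem:simplex}). This step uses no pathwise regret inequality, separate noise estimate, local norm or auxiliary sequence, and we have not found it in the literature. The other steps are standard, and we prove them as well. The result is Theorem~\ref{thm:main}, which gives \eqref{eq:rate}, with $|\St|^2$ in place of $|\St|^3$, for Algorithm~1 of \citet{Junca2025} and for a version that sees the expert only through samples. Its whole proof is in Section~\ref{sec:view} and Appendices~\ref{app:grad} and~\ref{app:conv}.

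One point in the original statement needs correction. It refers both to that Algorithm~1, which differentiates the regularizer exactly, and to an estimator that samples one coordinate of the regularizer. For the latter, \eqref{eq:rate} is false in general (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} covers this estimator with a corrected moment bound, and Proposition~\ref{prop:warm} restores \eqref{eq:rate} for it when the method starts at the prior.

\subsection{Notation}
We write $\Delta^m$ for the probability simplex in $\R^m$, $e^i$ for a standard basis vector, $y(i)$ for a coordinate of $y$, and $\|\cdot\|$ for the Euclidean norm. The Euclidean projection onto $\X$ is $\Pi_\X$. The symbol $\E_t$ means expectation conditional on the samples of steps $0,\dots,t-1$. These samples determine the iterates with index $t$.

\section{Preliminaries and problem formulation}
This section recalls the parts of the model that the proof needs.

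\subsection{Infinite horizon MDPs}
Consider an MDP with finite state space $\St$, finite action space $\Ac$, transition law $P$ and discount factor $\gamma\in(0,1)$. Put $m=|\St||\Ac|$ and $n=m+|\St|$, and assume $m\ge2$. Let $\Tg$ be the $|\St|\times m$ matrix with columns
\begin{equation}\label{eq:T}
\Tg e^{(s,a)}=\E_{s'\sim P(\cdot\mid s,a)}\left[\frac{e^s-\gamma e^{s'}}{1-\gamma}\right].
\end{equation}
The expert, who need not be optimal, is represented by a normalized occupancy measure $\mu_E\in\Delta^m$.

\subsection{Our problem}
Fix a prior cost $\hat c\in[-1,1]^m$ and a weight $\alpha\ge0$. Collect a cost $c$ and a value vector $u$ in $x=(c,u)\in\X:=[-1,1]^n$. The problem of \citet{Junca2025} is
\begin{equation}\tag{$\mathrm{RLfD}_\alpha$}\label{eq:problem}
\min_{x\in\X}\max_{\mu\in\Delta^m}\ \La(x,\mu),\qquad
\La(x,\mu)=\alpha\|c-\hat c\|^2+\langle\mu_E-\mu,\ c-\Tg^\top u\rangle .
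\end{equation}

\begin{definition}[Expected $\epsilon$-approximate solution]
A random pair $(\bar x,\bar\mu)\in\X\times\Delta^m$ is an expected $\epsilon$-approximate solution if $\E\Gap(\bar x,\bar\mu)\le\epsilon$, where
\[
\Gap(\bar x,\bar\mu)=\max_{\mu\in\Delta^m}\La(\bar x,\mu)-\min_{x\in\X}\La(x,\bar\mu).
\]
\end{definition}

The descent directions of the two players at $(x_t,\mu_t)$ are
\[
g_t=\nabla_x\La=\begin{pmatrix}2\alpha(c_t-\hat c)+\mu_E-\mu_t\\ \Tg(\mu_t-\mu_E)\end{pmatrix},
\qquad
h_t=-\nabla_\mu\La=c_t-\Tg^\top u_t .
\]
Given estimates with $\E_t\tg_t=g_t$ and $\E_t\tih_t=h_t$, SMD performs the updates
\begin{equation}\label{eq:smd}
x_{t+1}=\Pi_\X(x_t-\eta^x\tg_t),\qquad
\mu_{t+1}(i)=\frac{\mu_t(i)\exp(-\eta^\mu\tih_t(i))}{\sum_j\mu_t(j)\exp(-\eta^\mu\tih_t(j))},
\end{equation}
and returns $(\bar x,\bar\mu)=\frac1T\sum_{t=1}^T(x_t,\mu_t)$. Throughout, $x_0\in\X$ is arbitrary and $\mu_0$ is uniform. The original proof also uses a uniform start, when it bounds the initial divergence by $\log m$. Some condition on $\mu_0$ is needed, because a zero weight stays zero. In the analysis we run \eqref{eq:smd} for one extra step, which does not affect the output.

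\section{The reciprocal-weight viewpoint}\label{sec:view}
We split the gap into the regrets of the two players, in the usual way, and bound each of them. Since $\La$ is convex-concave, every $(x,\mu)\in\X\times\Delta^m$ satisfies
\[
T\big[\La(\bar x,\mu)-\La(x,\bar\mu)\big]\le\sum_{t=1}^T\big[\La(x_t,\mu)-\La(x,\mu_t)\big]
\le\sum_{t=1}^T\big[\langle h_t,\mu_t-\mu\rangle+\langle g_t,x_t-x\rangle\big].
\]
The right side is affine in $\mu$, so its maximum is attained at a vertex, and
\begin{equation}\label{eq:split}
T\Gap(\bar x,\bar\mu)\le\max_i\sum_{t=1}^T\langle h_t,\mu_t-e^i\rangle+\max_{x\in\X}\sum_{t=1}^T\langle g_t,x_t-x\rangle .
\end{equation}

\subsection{The simplex}
Turning the update of $\mu_t$ upside down moves the normalizing sum into the numerator. Its conditional expectation can then be taken term by term, and the true regret appears as the first-order term.

\begin{lemma}[Reciprocal weights]\label{lem:simplex}
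Write $\eta=\eta^\mu$. Suppose that, for all $t,i,j$,
\[
\eta\,|\tih_t(i)-\tih_t(j)|\le\delta\le1\qquad\text{and}\qquad\E_t\big[(\tih_t(i)-\tih_t(j))^2\big]\le w .
\]
Then
\[
\E\max_i\sum_{t=1}^T\langle h_t,\mu_t-e^i\rangle\le\frac{\delta+2\log m}{\eta}+\frac34\eta wT .
\]
\end{lemma}

\begin{proof}
Put $r_t(i)=\langle h_t,\mu_t-e^i\rangle$ and $\kappa=\frac34\eta^2w$. The update \eqref{eq:smd} reads
\begin{equation}\label{eq:recip}
\frac{\mu_t(i)}{\mu_{t+1}(i)}=\sum_j\mu_t(j)\exp\big(\eta(\tih_t(i)-\tih_t(j))\big).
\end{equation}
For $|a|\le1$ we have $\exp(a)\le1+a+\frac34a^2$, since $\sum_{k\ge2}1/k!<\frac34$. Hence
\[
\E_t\,\frac{\mu_t(i)}{\mu_{t+1}(i)}\le1-\eta r_t(i)+\kappa\le\exp\big(\kappa-\eta r_t(i)\big).
\]
As $r_t(i)$ is determined before step $t$, this says that
\[
W_t(i)=\frac1{\mu_t(i)}\exp\Big(\sum_{\tau=1}^{t-1}\big(\eta r_\tau(i)-\kappa\big)\Big),\qquad t\ge1,
\]
is a supermartingale. By \eqref{eq:recip} at $t=0$, it starts from $W_1(i)\le m\exp(\delta)$. Jensen's inequality and $\mu_{T+1}(i)\le1$ now give
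\[
\exp\Big(\eta\,\E\max_i\sum_{t=1}^Tr_t(i)-\kappa T\Big)\le\sum_i\E\,W_{T+1}(i)\le m^2\exp(\delta).
\]
Take logarithms.
\end{proof}

\subsection{The box}
On the box, second moments suffice. The next lemma is standard. It combines the telescoping argument of \citet{Zinkevich2003} with the orthogonality of martingale differences; see \citet[Appendix~G.1]{Wolter2026} for a recent treatment of the noise in this way. Theorem~\ref{thm:main} uses only the case $\K=\X$.

\begin{lemma}\label{lem:box}
Write $\eta=\eta^x$, and suppose that $\E\|\tg_t\|^2\le v$ for all $t$. Let $\K\subseteq\X$ be a nonrandom compact set that contains $x_1$ and lies in a ball of radius $R$. Then
\[
\E\max_{x\in\K}\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\frac{2R^2}{\eta}+\frac{\eta vT}{2}+R\sqrt{vT}.
\]
\end{lemma}

\begin{proof}
Let $x^\circ$ be the center of the ball and $\xi_t=g_t-\tg_t$. For $x\in\K$, expand the square in $\|x_{t+1}-x\|^2\le\|x_t-\eta\tg_t-x\|^2$ and sum over $t$. Adding $\sum_t\langle\xi_t,x_t-x\rangle$ to the resulting bound on $\sum_t\langle\tg_t,x_t-x\rangle$ gives
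\[
\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\frac{(2R)^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\tg_t\|^2+\sum_{t=1}^T\langle\xi_t,x_t-x^\circ\rangle+R\,\Big\|\sum_{t=1}^T\xi_t\Big\| .
\]
The right side does not depend on $x$. Since $\E_t\xi_t=0$, its third term has mean zero, and $\E\|\sum_t\xi_t\|^2=\sum_t\E\|\xi_t\|^2\le vT$.
\end{proof}

Under the hypotheses of both lemmas, with $\K=\X$, inequality \eqref{eq:split} becomes
\begin{equation}\label{eq:master}
\E\Gap(\bar x,\bar\mu)\le\frac{2R^2}{\eta^xT}+\frac{\eta^xv}{2}+R\sqrt{\frac vT}+\frac{\delta+2\log m}{\eta^\mu T}+\frac34\eta^\mu w .
\end{equation}

\section{Algorithm}
It remains to specify the estimates and insert their moments in \eqref{eq:master}. At step $t$, draw $(s_t,a_t)\sim\mu_t$, $(s_E,a_E)\sim\mu_E$ and a uniform pair $(s,a)$. Draw their respective successor states $s_t'$, $s_E'$ and $s'$ from $P$. Following \citet{Junca2025}, set $\tg_t=(\tg_t^c,\tg_t^u)$ and
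\begin{equation}\label{eq:est}
\tg_t^u=\frac{e^{s_t}-\gamma e^{s_t'}-e^{s_E}+\gamma e^{s_E'}}{1-\gamma},\qquad
\tih_t=m\Big(c_t(s,a)-\frac{u_t(s)-\gamma u_t(s')}{1-\gamma}\Big)e^{(s,a)} .
\end{equation}
We treat three choices for the cost block, where $k$ is a uniformly drawn state-action pair:
\begin{align}
\tg_t^c&=2\alpha(c_t-\hat c)+\mu_E-\mu_t,\tag{A}\label{eq:A}\\
\tg_t^c&=2\alpha(c_t-\hat c)+e^{(s_E,a_E)}-e^{(s_t,a_t)},\tag{B}\label{eq:B}\\
\tg_t^c&=2\alpha m\big(c_t(k)-\hat c(k)\big)e^k+e^{(s_E,a_E)}-e^{(s_t,a_t)}.\tag{C}\label{eq:C}
\end{align}
Choice \eqref{eq:A} is the one in Algorithm~1 of \citet{Junca2025}, and \eqref{eq:C} is the one displayed before their Lemma~1. Choice \eqref{eq:B} needs the same oracles as \eqref{eq:C}, because the learner knows $c_t$ and $\hat c$. Define
\begin{gather*}
v_\gamma=8+\frac{4(1+\gamma^2)}{(1-\gamma)^2},\qquad
v^\mu=m\Big(2+\frac{4(1+\gamma^2)}{(1-\gamma)^2}\Big),\\
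v^x=\begin{cases}64\alpha^2m+v_\gamma&\text{for \eqref{eq:A} and \eqref{eq:B}},\\ 64\alpha^2m^2+v_\gamma&\text{for \eqref{eq:C}}.\end{cases}
\end{gather*}
Apart from the factor $m^2$ in case \eqref{eq:C}, these are the constants of the original paper.

\begin{lemma}\label{lem:moments}
The estimates are conditionally unbiased, and $\E\|\tg_t\|^2\le v^x$. Moreover, for all $i,j$,
\[
|\tih_t(i)-\tih_t(j)|\le\frac{2m}{1-\gamma}\le\frac38v^\mu,\qquad
\E_t\big[(\tih_t(i)-\tih_t(j))^2\big]\le\frac{8m}{(1-\gamma)^2}\le\frac32v^\mu .
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{SMD-RLfD \citep{Junca2025}}\label{alg:smd}
\DontPrintSemicolon
\KwIn{step sizes $\eta^x,\eta^\mu$, number of iterations $T$, a point $x_0\in\X$, uniform $\mu_0$.}
\For{$t\leftarrow0$ \KwTo $T-1$}{
Draw fresh samples and form $\tg_t,\tih_t$ from \eqref{eq:est} and the chosen cost block\;
Compute $(x_{t+1},\mu_{t+1})$ from \eqref{eq:smd}\;
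}
\KwRet{$(\bar x,\bar\mu)=\frac1T\sum_{t=1}^T(x_t,\mu_t)$}
\end{algorithm}

\begin{theorem}[cf.\ Theorem 2 in \citealp{Junca2025}]\label{thm:main}
Let $\epsilon\in(0,1)$, $\eta^x=\epsilon/(4v^x)$ and $\eta^\mu=\epsilon/(4v^\mu)$. With any of the three cost blocks, the output of Algorithm~\ref{alg:smd} satisfies $\E\Gap(\bar x,\bar\mu)\le\epsilon$ for every
\begin{equation}\label{eq:threshold}
T\ge\max\left\{\frac{64\,n\,v^x}{\epsilon^2},\ \frac{32\,v^\mu\log m}{\epsilon^2}\right\}.
\end{equation}
For \eqref{eq:A} and \eqref{eq:B}, this threshold is
\[
\mathcal O\left(\frac{\alpha^2|\St|^2|\Ac|^2}{\epsilon^2}+\frac{|\St||\Ac|\log(|\St||\Ac|)}{(1-\gamma)^2\epsilon^2}\right)
\]
with an absolute constant. In particular, \eqref{eq:rate} suffices for these two choices.
\end{theorem}

The two terms in \eqref{eq:threshold} equal $16n/(\epsilon\eta^x)$ and $8\log m/(\epsilon\eta^\mu)$, which are the explicit thresholds in the original proof. The shorter argument therefore loses nothing in the constants.

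For \eqref{eq:C}, the first term of \eqref{eq:threshold} grows like $\alpha^2m^3/\epsilon^2$. Lemma~1 of \citet{Junca2025} claims the smaller value of $v^x$ in this case too, but its proof takes the factor $m$ out of a squared norm without squaring it. The sampled regularizer has conditional second moment $4\alpha^2m\|c_t-\hat c\|^2$, which can equal $16\alpha^2m^2$. The next result shows that no other proof can give \eqref{eq:rate} for \eqref{eq:C} from an arbitrary start.

\begin{proposition}[Sampled regularizer, zero start]\label{prop:counter}
Let $\hat c=(1,\dots,1)$ and $c_0=0$, and let $6$ divide $m$. With \eqref{eq:C}, any step sizes and any $T\ge m/6$, every run of Algorithm~\ref{alg:smd} has
\[
\Gap(\bar x,\bar\mu)\ge\frac{\alpha m^3}{144\,T^2}.
\]
\end{proposition}

Take $|\St|=1$ and $\alpha=m^{-1/2}$, and fix $\epsilon$ and $\gamma$. Then \eqref{eq:rate} allows $T=\lceil Cm\log m\rceil$ for some constant $C$. At that $T$ the lower bound has order $\sqrt m/\log^2m$, which tends to infinity. The cause is that \eqref{eq:C} moves too few coordinates per step to reach the prior in time. Starting at the prior removes this problem.

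\begin{proposition}[Sampled regularizer, start at the prior]\label{prop:warm}
Let $\epsilon\in(0,1)$ and $\alpha>0$, and put
\[
v=64\alpha^2m+16\alpha m+v_\gamma,\qquad R^2=|\St|+4\min\{m,1/\alpha\}.
\]
Run Algorithm~\ref{alg:smd} with \eqref{eq:C}, $c_0=\hat c$, $\eta^x=\epsilon/(4v)$ and $\eta^\mu=\epsilon/(4v^\mu)$. Then $\E\Gap(\bar x,\bar\mu)\le\epsilon$ for every $T\ge\epsilon^{-2}\max\{64R^2v,\ 32v^\mu\log m\}$. In particular, \eqref{eq:rate} suffices.
\end{proposition}

When $\alpha=0$, choices \eqref{eq:B} and \eqref{eq:C} coincide, and Theorem~\ref{thm:main} already gives \eqref{eq:rate}.

\section{Conclusion}
The convergence of SMD-RLfD follows from the identity \eqref{eq:recip}, the usual Euclidean telescoping sum and elementary moment bounds. The identity accounts for the regret and the sampling error on the simplex at the same time. It uses nothing about MDPs, and it applies to other convex-concave problems over a box and a simplex (Corollary~\ref{cor:general}). A natural next question is whether other mirror maps admit an equally direct calculation.

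\begin{thebibliography}{99}

\bibitem[Abbeel and Ng(2004)]{Abbeel2004}
P.~Abbeel and A.~Y. Ng. Apprenticeship learning via inverse reinforcement learning. In \emph{ICML}, 2004.

\bibitem[Cheng et~al.(2020)]{Cheng2020}
C.-A. Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon. A reduction from reinforcement learning to no-regret online learning. In \emph{AISTATS}, 2020. arXiv:1911.05873.

\bibitem[Clarkson et~al.(2012)]{Clarkson2012}
K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 59(5), 2012. arXiv:1010.4408.

\bibitem[Denisov and Walton(2020)]{Denisov2020}
D.~Denisov and N.~Walton. Regret analysis of a Markov policy gradient algorithm for multi-arm bandits. arXiv:2007.10229, 2020.

\bibitem[Grigoriadis and Khachiyan(1995)]{Grigoriadis1995}
M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Operations Research Letters}, 18(2):53--58, 1995.

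\bibitem[Jin and Sidford(2020)]{Jin2020}
Y.~Jin and A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. In \emph{ICML}, 2020. arXiv:2008.12776.

\bibitem[Junca and Leiva(2025)]{Junca2025}
M.~Junca and E.~Leiva. Apprenticeship learning with prior beliefs using inverse optimization. arXiv:2505.21639, 2025.

\bibitem[Kamoutsi et~al.(2021)]{Kamoutsi2021}
A.~Kamoutsi, G.~Banjac, and J.~Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. In \emph{ICML}, 2021.

\bibitem[Lattimore(2026)]{Lattimore2026}
T.~Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

\bibitem[Liu et~al.(2023)]{Liu2023}
Z.~Liu, T.~D. Nguyen, T.~H. Nguyen, A.~Ene, and H.~L. Nguyen. High probability convergence of stochastic gradient methods. In \emph{ICML}, 2023. arXiv:2302.14843.

\bibitem[Nemirovski et~al.(2009)]{Nemirovski2009}
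A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem[Syed et~al.(2008)]{Syed2008}
U.~Syed, M.~Bowling, and R.~E. Schapire. Apprenticeship learning using linear programming. In \emph{ICML}, 2008.

\bibitem[Wolter and Sutter(2026)]{Wolter2026}
A.~F. Wolter and T.~Sutter. A centered convex $Q$-formulation and primal-dual first-order methods for robust MDPs. arXiv:2612.36835, 2026.

\bibitem[Zinkevich(2003)]{Zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section{Appendix -- Remaining proofs}

\subsection{Gradient estimation}\label{app:grad}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Unbiasedness follows from \eqref{eq:T} and the fact that $\E e^i=p$ when $i\sim p$.

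A difference of two nonnegative vectors, each with coordinate sum $q$, has squared norm at most $2q^2$. Taking $q=1+\gamma$ gives
\[
\|\tg_t^u\|^2\le\frac{2(1+\gamma)^2}{(1-\gamma)^2}\le v_\gamma-8 .
\]
The cost block is a regularizer term plus such a difference with $q=1$. Since $\|c_t-\hat c\|_\infty\le2$, the regularizer term has squared norm at most $16\alpha^2m$ in \eqref{eq:A} and \eqref{eq:B}, and at most $16\alpha^2m^2$ in \eqref{eq:C}. Thus $\|\tg_t^c\|^2$ is at most $32\alpha^2m+4$ or $32\alpha^2m^2+4$, respectively, and $\|\tg_t\|^2\le v^x$.

The vector $\tih_t$ is supported on one uniformly drawn coordinate. Its entry there has absolute value at most $m\big(1+\frac{1+\gamma}{1-\gamma}\big)=\frac{2m}{1-\gamma}$. So $|\tih_t(i)-\tih_t(j)|$ has the same bound, and it is nonzero with conditional probability at most $2/m$. Its conditional second moment is therefore at most $8m/(1-\gamma)^2$. Both comparisons with $v^\mu$ follow from
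\[
\frac32v^\mu=m\,\frac{8+(1-3\gamma)^2}{(1-\gamma)^2}.\qedhere
\]
\end{proof}

\subsection{Algorithm convergence}\label{app:conv}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moments}, inequality \eqref{eq:master} holds with $R^2=n$, $v=v^x$, $w=\frac32v^\mu$ and $\delta=\frac3{32}\le\frac12\log m$. Inserting the step sizes and \eqref{eq:threshold} gives, term by term,
\[
\E\Gap(\bar x,\bar\mu)\le\frac\epsilon8+\frac\epsilon8+\frac\epsilon8+\frac{10\epsilon}{32}+\frac{9\epsilon}{32}<\epsilon .
\]
The order of the threshold follows from $n\le2m$, $v_\gamma\le16/(1-\gamma)^2$ and $v^\mu\le10m/(1-\gamma)^2$.
\end{proof}

\subsection{General box-simplex problems}
\citet{Junca2025} derive their result from an auxiliary statement for general objectives, their Theorem~3, which is adapted from \citet{Jin2020}. We did not need it, but \eqref{eq:master} recovers it with the same step sizes and an extra factor $9$ in the number of iterations.

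\begin{corollary}\label{cor:general}
Replace $\X$ by $[-b,b]^n$ and $\La$ by any differentiable convex-concave function, with arbitrary $n\ge1$ and $m\ge2$. Suppose that the estimates are conditionally unbiased and that, for some positive constants $v^x,v^\mu$ and all $t,i$,
\[
\E\|\tg_t\|^2\le v^x,\qquad\E_t[\tih_t(i)^2]\le v^\mu,\qquad|\tih_t(i)|\le2v^\mu/\epsilon .
\]
If $\eta^x\le\epsilon/(4v^x)$, $\eta^\mu\le\epsilon/(4v^\mu)$ and $T\ge9\max\{16nb^2/(\epsilon\eta^x),\ 8\log m/(\epsilon\eta^\mu)\}$, then $\E\Gap(\bar x,\bar\mu)\le\epsilon$.
\end{corollary}

\begin{proof}
Section~\ref{sec:view} applies unchanged. Use \eqref{eq:master} with $R^2=nb^2$, $v=v^x$, $w=4v^\mu$ and $\delta=1\le2\log m$. Its right side is at most $\big(\frac1{72}+\frac18+\frac1{24}+\frac1{18}+\frac34\big)\epsilon=\frac{71}{72}\epsilon$.
\end{proof}

\subsection{The sampled regularizer}
\begin{proof}[Proof of Proposition~\ref{prop:counter}]
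Since $\hat c$ is a constant vector, $\La((\hat c,0),\bar\mu)=0$. Writing $\bar x=(\bar c,\bar u)$, we get
\[
\Gap(\bar x,\bar\mu)\ge\La(\bar x,\mu_E)=\alpha\|\bar c-\hat c\|^2 .
\]
A step with \eqref{eq:C} changes at most three coordinates of $c_t$. Hence $\sum_i(1-c_t(i))$, which is always nonnegative, is at least $m/2$ for $1\le t\le m/6$. Averaging gives $\|\bar c-\hat c\|_1\ge m^2/(12T)$. The Cauchy--Schwarz inequality then gives $\|\bar c-\hat c\|^2\ge m^3/(144T^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Write $\eta=\eta^x$ and $d_t=\|c_t-\hat c\|_1$. Note that $2\eta\alpha m\le1$ and $\|c_t-\hat c\|^2\le2d_t$. Projection onto the box moves no cost coordinate away from $\hat c$, so
\[
d_{t+1}\le d_t-2\eta\alpha m\,|c_t(k)-\hat c(k)|+2\eta,
\qquad\text{and hence}\qquad
\E d_{t+1}\le(1-2\eta\alpha)\E d_t+2\eta .
\]
Since $d_0=0$, induction gives $\E d_t\le1/\alpha$. As in the proof of Lemma~\ref{lem:moments},
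\[
\E\|\tg_t\|^2\le8\alpha^2m\,\E\|c_t-\hat c\|^2+v_\gamma\le16\alpha m+v_\gamma\le v .
\]

Let $\K=\{(c,u)\in\X:\alpha\|c-\hat c\|^2\le4\}$. This set lies in the ball of radius $R$ about $(\hat c,0)$. It contains $x_1$, because $\alpha\|c_1-\hat c\|^2\le2\alpha d_1\le4\eta\alpha\le4$. It also contains every minimizer $(c,u)$ of $\La(\cdot,\bar\mu)$ over $\X$, because comparison with $(\hat c,u)$ gives
\[
\alpha\|c-\hat c\|^2\le\langle\mu_E-\bar\mu,\ \hat c-c\rangle\le4 .
\]
We may therefore restrict the last maximum in \eqref{eq:split} to $\K$, and \eqref{eq:master} holds with the present $R$ and $v$. Its five terms are bounded exactly as in the proof of Theorem~\ref{thm:main}.

Finally, using $2\alpha m\le\alpha^2m^2+1$,
\[
R^2v\le5m(64\alpha^2m+v_\gamma)+16\alpha m|\St|+64m=\mathcal O\big(\alpha^2|\St|^3|\Ac|^2+m\,v_\gamma\big),
\]
which gives \eqref{eq:rate}.
\end{proof}

\end{document}
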